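# Sharp Excess Risk of Federated ERM with Convex Lipschitz Losses: From the Trace Norm to Every Unitarily Invariant Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Li, Liu and Wang bound the *excess risk* of federated empirical risk minimization (ERM) on a trace-norm ball by the sum of a discrepancy term $\Delta$ and a complexity term of order at least $\sqrt{C/N}$. Here $C$ is the number of outputs and $N$ is the effective sample size. We determine how far this bound can be improved for fixed bounded features, known mixture weights and convex Lipschitz losses. For $4\le C\le N$, the worst-case expected excess risk of ERM is

$$\Theta\Big(\frac1{\sqrt N}+\frac CN+\min\Big\{\Delta,\sqrt{\frac CN}\Big\}\Big).$$

This follows from a general formula, which gives the worst-case rate of ERM for every unitarily invariant norm, all mixture weights, all local sample sizes and every $C\ge4$. The formula is sharp up to universal constants, and the feature dimension is unrestricted. The lower bounds use constructed losses on finite label sets and hold for every empirical minimizer.

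**Keywords:** Federated Learning · Non-IID · Excess Risk Lower Bound · Trace Norm.

## 1 Introduction

In federated learning (FL), client $k$ holds $n_k$ samples from its own distribution $\rho_k$, and the target is the mixture $\rho=\sum_kp_k\rho_k$. Wei et al. [1] analyze weighted ERM over predictors $W^T\phi(x)$ with $C$ outputs and bounded trace norm $\|W\|_*$. With known weights and normalized constants, their bound has order

$$\sum_kp_k\,disc(\rho_k,\rho)+\sum_kp_k\sqrt{C/n_k}.\tag{1}$$

They give no lower bound, so it is unclear which parts of (1) reflect the actual behavior of the learner.

Some improvement follows from known tools. Vector contraction [3], applied to the weighted Rademacher complexity of [2], gives $O(\sqrt{C/N})$, where $1/N=\sum_kp_k^2/n_k$. Refined trace-norm bounds [4] retain the factor $\sqrt C$ for worst-case features. Bounds logarithmic in $C$ [5] assume Lipschitz continuity in the $\infty$-norm, which is stronger than the 2-norm assumption of [1].

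For convex losses, ERM can fail in high dimension [6, 7], even when the minimizer is unique [6, 9]. With $d$ parameters and $n$ IID samples, its rate is $\widetilde\Theta(d/n+1/\sqrt n)$ [7, 8]. In our model $d=DC$, so this upper bound becomes vacuous as the feature dimension $D$ grows. Improving on [10], Schliserman and Koren [11] showed that the dimension-free rate on a Frobenius ball around a reference matrix is $\widetilde\Theta(\sqrt{C/n})$, so convexity gives essentially no gain there. To our knowledge, the rate on the trace-norm ball was not known even for one client.

Our contributions, all for fixed features, known weights and convex Lipschitz losses, are as follows.

- We determine the worst-case expected excess risk of ERM for every unitarily invariant norm, every $(p_k,n_k)_k$ and every $C\ge4$ (Theorems 1 and 2). For the trace norm it is of order $1/\sqrt N$ plus the total weight of the $C$ heaviest samples. With $n\ge C$ IID samples, this is $1/\sqrt n+C/n$.
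- We determine the role of the discrepancy (Theorem 3). When $C\approx\sqrt N$, identical clients have rate $N^{-1/2}$, whereas two different clients can force $N^{-1/4}$.
- We show that, for $6\le C\le N^{1/3}$, no tuning of the trace-norm penalty in the algorithm `FedAvgR` of [1] avoids the rate $\sqrt{C/N}$ (Proposition 1).

## 2 Preliminaries and Notations

As in the proofs of [1], the feature map is fixed. We write $x\in\mathbb R^D$ for the feature vector and assume $\|x\|_2\le1$. Labels range over an arbitrary set. For each label $y$, the loss $\ell(\cdot,y):\mathbb R^C\to\mathbb R$ is convex and 1-Lipschitz in the 2-norm, and $\ell(0,y)$ is bounded in $y$.

Each sample of client $k$ has weight $p_k/n_k>0$. Number the $n=\sum_kn_k$ independent samples so that their weights satisfy $w_1\ge\dots\ge w_n$, and put $w_i=0$ for $i>n$. For $W\in\mathbb R^{D\times C}$, define

$$\widehat{\mathcal E}(W)=\sum_iw_i\,\ell(W^Tx_i,y_i),\qquad \mathcal E(W)=\mathbb E\,\widehat{\mathcal E}(W),\qquad \sigma^2=\sum_iw_i^2=\sum_k\frac{p_k^2}{n_k}.$$

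In the notation of [1], $\sigma^2=\mathcal S(\boldsymbol p\|\bar{\boldsymbol n})/n$.

Let $s_1(W)\ge\dots\ge s_C(W)$ be the singular values, padded with zeros. Let $\mathsf g$ be a norm on $\mathbb R^C$ that is invariant under permutations and sign changes, with $\mathsf g(e_1)=1$. The hypothesis space is

$$\mathcal H=\{W:\|W\|\le1\},\qquad \|W\|=\mathsf g(s(W)).$$

The trace norm corresponds to $\mathsf g=\|\cdot\|_1$. In all cases $\|W\|_{op}\le\|W\|$.

Let $W^*$ minimize $\mathcal E$ on $\mathcal H$. An *ERM* is any minimizer $\widehat W$ of $\widehat{\mathcal E}$ on $\mathcal H$, and its *excess risk* is $\mathcal E(\widehat W)-\mathcal E(W^*)$. Writing $\mathcal E_k$ for the risk under $\rho_k$, the discrepancy is $disc(\rho_k,\rho)=\sup_{\mathcal H}|\mathcal E_k-\mathcal E|$. The letter $c$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to universal constants.

**Definition 1 (Weight Profile).** *Split the sorted samples into consecutive blocks of size $C$, and set*

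$$\Lambda_j=\sum_{(j-1)C<i\le jC}w_i,\qquad \tau=\Big(\sum_{i>C^2}w_i^2\Big)^{1/2},\qquad\lambda_j=\Lambda_j+\tau,$$

$$\Psi=\sup\Big\{\sum_{j=1}^C\lambda_js_j:\ \mathsf g(s)\le1\Big\}.$$

We will show that $\Psi$ is the rate of ERM. Note that

$$w_i\le\Lambda_j/C\quad\text{whenever } i>jC.\tag{2}$$

We use two classical results.

- **Chevet–Gordon inequality** [13]. If $\Xi$ is a standard Gaussian matrix with $C$ columns, then $\mathbb E\|A\Xi\|_{op}\le\|A\|_F+\sqrt C\|A\|_{op}$.
- **Majorizing measure theorem** [12]. A finite subset $T$ of a Euclidean space has nested partitions $\mathcal P_h$, with $|\mathcal P_0|=1$ and $|\mathcal P_h|\le2^{2^h}$, such that $\sum_{h\ge0}2^{h/2}\operatorname{diam}P_h(b)\lesssim\mathbb E\sup_{b'\in T}\langle g,b'\rangle$ for all $b\in T$. Here $P_h(b)$ is the cell containing $b$, and $g$ is standard Gaussian.

## 3 Generalization Analysis

We first prove the lower bound. We then bound two error terms and combine them into a matching upper bound.

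### 3.1 Lower Bound

The building block is a loss whose empirical minimizer records the observed labels. It adapts the code-based constructions of [7, 9].

**Lemma 1.** *Let $C\ge4$, $m=\max\{4,\lfloor C/16\rfloor\}$ and $0<\beta\le1/m$. There are points $z_S\in\{\pm C^{-1/2}\}^C$, indexed by $S\subseteq[m]$, and convex 1-Lipschitz functions $\ell_1,\dots,\ell_m$, with $|\ell_y|\le2$ on the unit ball, such that:*

*(a) If $y_1,\dots,y_r\in[m]$, $r\ge1$, have weights $\omega_i>\beta$ with $\sum_i\omega_i\le1$, then the unique minimizer of $\sum_i\omega_i\ell_{y_i}$ on $\mathbb R^C$ is $z_S$, where $S=\{y_1,\dots,y_r\}$.*

*(b) The average $\bar\ell=\frac1m\sum_y\ell_y$ is minimized at $z_{[m]}$, and $\bar\ell(z_S)-\bar\ell(z_{[m]})\ge\frac1{64}(1-|S|/m)$.*

*Proof.* For $y\le m$, let coordinate $y$ of $z_S$ be positive exactly when $y\in S$. Choose the other coordinates so that distinct points differ in at least $C/64$ places. This is automatic for $C\le64$. For $C>64$, choose them greedily: a Hamming ball of radius $(C-m)/4$ occupies at most a fraction $e^{-(C-m)/8}\le2^{-m}$ of the $(C-m)$-dimensional cube.

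Let $Z=\operatorname{conv}\{z_S\}$, $Z_y=\operatorname{conv}\{z_S:y\in S\}$ and $b_y=\beta\mathbf 1_{[m]}-e_y$, so that $\|b_y\|_2\le1$. Define

$$\ell_y(u)=\tfrac12\operatorname{dist}(u,Z_y)+\tfrac14\langle b_y,u\rangle.$$

For (a), put $\omega=\sum_i\omega_i$ and $\xi=\sum_i\omega_ib_{y_i}$. Then

$$\sum_i\omega_i\ell_{y_i}(u)\ge\tfrac\omega2\operatorname{dist}(u,Z)+\tfrac14\langle\xi,u\rangle,$$

with equality at $z_S$. Since $\|\xi\|_2\le\omega$, projecting a point $u\notin Z$ onto $Z$ strictly decreases the right side. The coordinates of $\xi$ are negative on $S$, positive on $[m]\setminus S$ and zero elsewhere. Hence $z_S$ is the unique minimizer.

For (b), the same projection argument shows that $z_{[m]}$ minimizes $\bar\ell$. This point lies in every $Z_y$ and minimizes the linear part of $\bar\ell$ on $Z$. Finally, for $y\notin S$,

$$\operatorname{dist}(z_S,Z_y)\ge\min_{S'\ne S}\langle z_S,z_S-z_{S'}\rangle\ge1/32.\qquad\square$$

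**Theorem 1 (Lower Bound).** *For every $C\ge4$, every $\mathsf g$ and every $(p_k,n_k)_k$, there is an instance of Section 2, with $D=\lceil n/C\rceil$ and finitely many labels, on which every ERM has expected excess risk $\gtrsim\Psi$.*

*Proof.* Let $\Theta\in\mathbb R^{D\times C}$ have independent rows, uniform on the unit sphere. We first show that any $t\in\mathbb R_+^D$ with

$$\mathbb E\|\operatorname{diag}(t)\Theta\|\le1/4\tag{3}$$

gives a lower bound of order $\sum_j\Lambda_jt_j$.

Put $\theta=1/128$. A sample of client $k$ is generated as follows. Pick one of that client's $n_k$ indices uniformly, and let $j$ be its block. With probability $\theta$, output the feature $e_j$ and the label $(j,y)$, where $y$ is uniform on $[m]$. Otherwise output a null example with zero loss.

Take $\beta<w_n$ in Lemma 1. For orthogonal matrices $O_j$, set

$$\ell(u,(j,y))=t_j\,\ell_y(O_j^Tu/t_j),$$

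with zero loss if $t_j=0$. Both risks then separate over the rows of $W$.

The feature $e_j$ has mass $\theta\Lambda_j$ under $\rho$. Its number of occurrences is a sum of independent Bernoulli variables, with mean $\nu\in[\theta,\theta C]$, and $\theta C\le m/4$. Let $S_j$ be the set of values $y$ observed with $e_j$. Then

$$\mathbb E\Big[\mathbf 1_{\{S_j\ne\emptyset\}}\Big(1-\frac{|S_j|}m\Big)\Big]\ge1-e^{-\nu}-\frac\nu m\ge\frac{\min\{1,\nu\}}4\ge\frac\theta4.\tag{4}$$

Draw the $O_j$ independently and uniformly. Consider the matrix with rows $t_jO_jz_{S_j}$ and the matrix with rows $t_jO_jz_{[m]}$. By Lemma 1, they minimize $\widehat{\mathcal E}$ and $\mathcal E$, respectively, over all matrices. Given the sample, each has the law of $\operatorname{diag}(t)\Theta$. By (3) and Markov's inequality, both lie in $\mathcal H$ with conditional probability at least $1/2$.

On this event, every ERM has row $j$ equal to $t_jO_jz_{S_j}$ whenever $S_j\ne\emptyset$ and $t_j>0$. Every other row contributes a nonnegative excess risk. By Lemma 1(b) and (4), even the best ERM has expected excess risk at least $\frac{\theta^2}{512}\sum_j\Lambda_jt_j$. Some fixed choice of the $O_j$ achieves this bound.

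It remains to choose $t$. A standard Gaussian vector has independent direction and length, and its mean length is at least $\sqrt{C/2}$. Jensen's inequality and the Chevet–Gordon inequality therefore give

$$\mathbb E\|\operatorname{diag}(t)\Theta\|_{op}\le\sqrt2\big(\|t\|_\infty+\|t\|_2/\sqrt C\big).\tag{5}$$

Let $s\ge0$ attain $\Psi_1=\sup\{\sum_{j\le C}\Lambda_js_j:\mathsf g(s)\le1\}$. Take $t_j=s_j/12$ for $j\le\min\{C,D\}$, and $t_j=0$ otherwise. By (5), these rows of $\Theta$ form a matrix of expected operator norm at most 3. Thus (3) holds, and we obtain a lower bound of order $\Psi_1$. If $\tau\le\Lambda_C$, then $\Psi\le2\Psi_1$ and we are done.

Otherwise, put $A^2=\sum_{j\ge C}\Lambda_j^2$. By (2), $A\ge\sqrt C\tau>\sqrt C\Lambda_C$. Let $\eta=1/(12\,\mathsf g(\mathbf 1))$. Take $t_j=\eta\sqrt C\Lambda_j/A$ for $j\ge C$, and $t_j=0$ otherwise. Then (5) is at most $3\eta$, so (3) holds, and

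$$\sum_j\Lambda_jt_j=\eta\sqrt CA\ge\eta C\tau.$$

Averaging over permutations shows that $\sum_js_j\le C/\mathsf g(\mathbf 1)$ whenever $\mathsf g(s)\le1$. Hence $\Psi\le\Psi_1+12\eta C\tau$, and one of the two choices of $t$ proves the theorem. $\square$

### 3.2 Bounds of Two Error Terms

We linearize the loss at $W^*$, following [8]. Subdifferentiation commutes with expectation for finite convex functions [14]. We can therefore select subgradients $\zeta_i\in\partial\ell(W^{*T}x_i,y_i)$, each a function of sample $i$, such that $\widehat G=\sum_iw_ix_i\zeta_i^T$ and $G=\mathbb E\widehat G$ satisfy $\langle G,W-W^*\rangle\ge0$ on $\mathcal H$. The remainder

$$\psi_i(u)=\ell(u,y_i)-\ell(W^{*T}x_i,y_i)-\langle\zeta_i,u-W^{*T}x_i\rangle$$

is nonnegative, 2-Lipschitz and at most 4 on the unit ball. Define the *linear error* and the *curvature error* by

$$R_1=\sup_{W\in\mathcal H}\langle G-\widehat G,W-W^*\rangle,\qquad R_2=\sup_{W\in\mathcal H}\sum_iw_i\big(\mathbb E\psi_i(W^Tx_i)-3\psi_i(W^Tx_i)\big).$$

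Expanding both risks gives, for every $W\in\mathcal H$,

$$\mathcal E(W)-\mathcal E(W^*)\le3\big(\widehat{\mathcal E}(W)-\widehat{\mathcal E}(W^*)\big)+3R_1+R_2,\tag{6}$$

$$\widehat{\mathcal E}(W^*)-\widehat{\mathcal E}(W)\le R_1.\tag{7}$$

Both error bounds use a truncation of $W$ that depends on the sample index. Fix a singular value decomposition $W=\sum_js_ju_jv_j^T$ for each $W\in\mathcal H$, and put $H_i=\sum_{j:\,jC<i}s_ju_jv_j^T$. Then

$$\sum_iw_i\|W-H_i\|_{op}=\sum_{j\le C}\Lambda_js_j\le\Psi.\tag{8}$$

For arbitrary matrices $Y_i$, exchanging the order of summation gives

$$\sum_iw_i\langle H_i,Y_i\rangle\le\Psi\max_{j\le C}\frac1{\lambda_j}\Big\|\sum_{i>jC}w_iY_i\Big\|_{op},\tag{9}$$

where $0/0=0$.

**Lemma 2 (Linear Error Bound).** $\mathbb ER_1\le14\Psi$. *For the trace norm, also $\mathbb ER_1\le2\sigma$.*

*Proof.* Let $Y_i=\mathbb E[x_i\zeta_i^T]-x_i\zeta_i^T$, with $Y_i=0$ for $i>n$. These matrices are independent and centered, with $\|Y_i\|_*\le2$ and $\mathbb E\|Y_i\|_F^2\le1$. For the trace norm, $R_1\le2\|\sum_iw_iY_i\|_F$, which proves the second claim.

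In general, summation by parts and (2) give

$$\Big\|\sum_{i>jC}w_iY_i\Big\|_F\le\frac{2\Lambda_j}C\max_{r\le C^2}\Big\|\sum_{i\le r}Y_i\Big\|_F+\Big\|\sum_{i>C^2}w_iY_i\Big\|_F.$$

By Doob's inequality, the maximum has expectation at most $2C$. The last term has expectation at most $\tau$. Thus the maximum in (9) has expectation at most 5. Together with (8), this gives $\mathbb E\sup_{\mathcal H}\langle W,\sum_iw_iY_i\rangle\le7\Psi$. Since $\mathcal H$ is symmetric, $R_1$ is at most twice this supremum. $\square$

**Lemma 3 (Curvature Error Bound).** $\mathbb ER_2\lesssim\Psi$.

*Proof.* **Step 1: symmetrization.** Introduce an independent copy of the data and write $\psi'-3\psi=2(\psi'-\psi)-(\psi'+\psi)$. Exchanging each sample with its copy at random gives

$$\mathbb ER_2\le4\,\mathbb E\sup_{W\in\mathcal H}\sum_iw_i(\epsilon_i-\tfrac12)\psi_i(W^Tx_i),\tag{10}$$

where the $\epsilon_i$ are independent signs. Condition on the data. Replace $\psi_i$ by $\min\{\psi_i,4\}$, which leaves (10) unchanged. By continuity and monotone convergence, it suffices to treat a finite subset $\mathcal H_0\subset\mathcal H$.

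**Step 2: splitting the predictions.** Let $\Pi$ project onto the span of the top $C$ eigenvectors of $\sum_{i\le C^2}x_ix_i^T$ and the top $C$ eigenvectors of $\sum_{i>C^2}w_i^2x_ix_i^T$. Its rank is at most $2C$. The two matrices have traces at most $C^2$ and $\tau^2$. Their compressions to the range of $\Pi^\perp$ therefore have operator norms at most $C$ and $\tau^2/C$. Put

$$a_i(W)=W^T\Pi x_i,\qquad b_i(W)=H_i^T\Pi^\perp x_i.$$

By (8), replacing $W^Tx_i$ by $a_i+b_i$ changes the sum in (10) by at most $3\Psi$.

Give $T=\{b(W):W\in\mathcal H_0\}$ the Euclidean metric $(\sum_iw_i^2\|b_i-b_i'\|_2^2)^{1/2}$. To bound its Gaussian width, apply (9) with $Y_i=\Pi^\perp x_ig_i^T$, where the $g_i\in\mathbb R^C$ are independent standard Gaussian vectors. Then $\sum_{i>jC}w_iY_i=A_j\Xi_j$, where $A_j$ has columns $w_i\Pi^\perp x_i$ for $i>jC$, and $\Xi_j$ is standard Gaussian. By (2) and the choice of $\Pi$,

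$$\|A_j\|_F^2\le\Lambda_j^2+\tau^2,\qquad\|A_j\|_{op}^2\le(\Lambda_j^2+\tau^2)/C.$$

So $\|A_j\Xi_j\|_{op}/\lambda_j$ has mean at most 2 and is $C^{-1/2}$-Lipschitz in $\Xi_j$. Gaussian concentration bounds the expected maximum over $j$ by $2+\sqrt{2\ln C/C}\le3$. The majorizing measure theorem now gives partitions of $T$ with

$$\sum_{h\ge0}2^{h/2}\operatorname{diam}P_h(b)\lesssim\Psi\quad\text{for all }b\in T.\tag{11}$$

**Step 3: a tree for $\Pi W$.** For $l\ge1$, put $r_l=\max\{1,\#\{j:s_j(W)>2^{-l-1}\}\}$. Starting from $V_0=0$, we construct $V_l$ of rank at most $r_l$ with $\|\Pi W-V_l\|_{op}\le2^{-l}$.

Given $(l,r_l,V_{l-1})$, fix a maximal $2^{-l-1}$-separated subset, in operator norm, of

$$\{V=\Pi V:\ \operatorname{rank}V\le r_l,\ \|V-V_{l-1}\|_{op}\le5\cdot2^{-l-1}\}.$$

The displayed set contains $\Pi$ times the rank-$r_l$ truncation of $W$. Choose $V_l$ in the separated subset within $2^{-l-1}$ of that matrix. It has the required properties.

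The separated subset has at most $e^{cCr_l}$ elements. Indeed, in a basis of the range of $\Pi$, the matrix $2^{l+1}(V-V_{l-1})$ has rank at most $2r_l$. It is thus a product of a $2C\times2r_l$ matrix and a $2r_l\times C$ matrix, of operator norms at most 5 and 1. The volume bound covers both factors at constant accuracy with $e^{O(Cr_l)}$ points.

Call $(r_1,V_1,\dots,r_l,V_l)$ a *node* of depth $l$ and *length* $L_l=C(r_1+\dots+r_l)$. The root has depth and length zero. Each $W\in\mathcal H_0$ follows an infinite path of nodes. There are at most $2^r$ sequences of positive integers with sum at most $r$. Hence at most $e^{c2^h}$ nodes have length below $2^h$.

For a node $\nu$ of positive depth, define the lower envelope

$$F_i^\nu(v)=\min\{\psi_i(a_i(W')+v):\ W'\in\mathcal H_0\text{ passes through }\nu\}.$$

At the root, set $F_i^\nu=0$. These functions are 2-Lipschitz and are nondecreasing along every path. If $W$ passes through a node $\nu$ of depth $l\ge0$, then

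$$0\le\psi_i(a_i(W)+v)-F_i^\nu(v)\le4\cdot2^{-l}.\tag{12}$$

**Step 4: a joint chain.** Fix $W$, and write $a=a(W)$ and $b=b(W)$. Let $\nu_h$ be the deepest node on its path with length below $2^h$. For $h\ge1$, put $I_{h,i}=F_i^{\nu_h}-F_i^{\nu_{h-1}}$. By (12), $0\le I_{h,i}\le\delta_h$, where

$$\delta_h=4\cdot2^{-\operatorname{depth}(\nu_{h-1})}\,\mathbf 1_{\{\nu_h\ne\nu_{h-1}\}}.$$

Choose $b^h\in P_h(b)$ to *minimize* $\sum_iw_iI_{h,i}(b_i^h)$, breaking ties by a fixed order. Let $b^0$ be a fixed point of $T$, and put

$$Q_{h,i}=F_i^{\nu_{h-1}}(b_i^h)-F_i^{\nu_{h-1}}(b_i^{h-1}).$$

Since $T$ is finite, (11) implies $b^h=b$ for large $h$. By (12), we can telescope in two ways:

$$\psi_i(a_i+b_i)=\sum_{h\ge1}\big(I_{h,i}(b_i^h)+Q_{h,i}\big)=\sum_{h\ge1}I_{h,i}(b_i).$$

Use the first expansion for the terms with $\epsilon_i$ and the second for the terms with $-\frac12$. The minimality of $b^h$ gives

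$$\sum_iw_i(\epsilon_i-\tfrac12)\psi_i(a_i+b_i)\le\sum_{h\ge1}\Big[\sum_iw_i(\epsilon_i-\tfrac12)I_{h,i}(b_i^h)+\sum_iw_i\epsilon_iQ_{h,i}\Big].\tag{13}$$

The number $\delta_h$ and all coefficients in bracket $h$ are determined by the pair $(\nu_h,P_h(b))$. This pair takes at most $e^{c2^h}$ values.

**Step 5: summing the chain.** Let $\Gamma(r)=\sum_{i\le r}w_i$, which is nondecreasing and subadditive. Fix a pair and $v\ge1$. Each of the following fails with probability at most $e^{-v2^h}$:

$$\sum_iw_i(\epsilon_i-\tfrac12)I_{h,i}(b_i^h)\le2v\,\delta_h\Gamma(2^h),\qquad\sum_iw_i\epsilon_iQ_{h,i}\le2\sqrt{2v2^h}\operatorname{diam}P_{h-1}(b).$$

The second bound is Hoeffding's inequality. For the first, assume $\delta_h>0$. The indices $i\le2^h$ contribute at most $\delta_h\Gamma(2^h)$. Each remaining coefficient $w_iI_{h,i}(b_i^h)$ lies in $[0,\delta_h\Gamma(2^h)2^{-h}]$. Now apply Markov's inequality, using $\mathbb Ee^{(\epsilon_i-1/2)z}\le e^{(z^2-z)/2}\le1$ for $z\in[0,1]$.

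For $v$ above a universal constant, a union bound makes these estimates hold for all $h$ and all pairs with probability at least $1-e^{-v}$.

If $\delta_h\ne0$ and $\nu_{h-1}$ has depth $l$, then $L_{l+1}\ge2^{h-1}$. Each depth occurs in this way at most once. Therefore

$$\sum_h\delta_h\Gamma(2^h)\le8\sum_{l\ge0}2^{-l}\Gamma(L_{l+1})\le32\sum_{l\ge1}2^{-l}\Gamma(Cr_l)\le32\Big(\Lambda_1+4\sum_{j\le C}\Lambda_js_j\Big)\le160\Psi.$$

The third inequality uses $\Gamma(Cr_l)\le\Lambda_1+\sum_j\Lambda_j\mathbf 1_{\{s_j>2^{-l-1}\}}$.

Together with (11), this bounds (13) by $O(v\Psi)$, uniformly in $W$, with probability at least $1-e^{-v}$. Integrating over $v$ completes the proof. $\square$

*Remark 1 (Proof Novelty).* Offset processes such as (10) appear in [15], envelopes are standard in bracketing [16], and separating the largest weights is classical [17]. The new points are the truncation $H_i$, which pairs the $j$-th singular value with the $j$-th block of samples, and the choice of $b^h$. That choice lets both chains share a single offset, and so avoids a logarithmic loss.

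### 3.3 Excess Risk Bound

Combining (6) with Lemmas 2 and 3 proves the following.

**Theorem 2 (Excess Risk Bound).** *Under the assumptions of Section 2, in every feature dimension,*

$$\mathbb E\sup_{W\in\mathcal H}\Big[\mathcal E(W)-\mathcal E(W^*)-3\big(\widehat{\mathcal E}(W)-\widehat{\mathcal E}(W^*)\big)\Big]\lesssim\Psi.$$

*In particular, every ERM has expected excess risk $\lesssim\Psi$. By Theorem 1, this is sharp for every $C\ge4$, every $\mathsf g$ and every $(p_k,n_k)_k$.*

For the trace norm, $\Psi=\Lambda_1+\tau$. By (2), $\tau^2\le\sigma^2\le2\Lambda_1^2+\tau^2$, so

$$\Psi\asymp\sigma+(w_1+\dots+w_C).\tag{14}$$

For $p_k=n_k/n$, evaluating $\Psi$ gives the following rates, whatever the number of clients.

| Norm | $C\le n\le C^2$ | $n\ge C^2$ |
|---|---|---|
| Trace | $C/n$ | $1/\sqrt n$ |
| Schatten-$q$, $1\le q\le\infty$ | $(C/n)^{1/q}$ | $C^{1-1/q}/\sqrt n$ |

The case $q=2$ agrees with [11], whose lower bound uses a reference matrix where ours uses labels. We now return to the parameters of [1].

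**Theorem 3 (Sharp Discrepancy Bound).** *Let $\mathcal H$ be the trace-norm ball, $4\le C\le N$ and $\Delta\ge0$. Over all instances of Section 2 with $\sum_kp_k^2/n_k\le1/N$ and $\sum_kp_k\,disc(\rho_k,\rho)\le\Delta$, the worst-case expected excess risk of ERM is*

$$\asymp\frac1{\sqrt N}+\frac CN+\min\Big\{\Delta,\sqrt{\frac CN}\Big\},$$

*however ties between minimizers are broken.*

*Proof.* **Upper bound.** By (14) and the Cauchy–Schwarz inequality, the expected excess risk is $\lesssim\sqrt{C/N}$. It remains to bound it by $O(N^{-1/2}+C/N+\Delta)$.

Split the weights as $w_i'=\min\{w_i,1/N\}$ and $w_i''=w_i-w_i'$. Since $w_i''\le Nw_i^2/4$, the mass $\mu=\sum_iw_i'$ is at least $3/4$. Let $\mathcal E',\mathcal E''$ be the corresponding unnormalized risks, with minimizers $W',W''$ in $\mathcal H$. On $\mathcal H$,

$$|\mathcal E'-\mu\mathcal E|\le\Delta,\qquad|\mathcal E''-(1-\mu)\mathcal E|\le\Delta.\tag{15}$$

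It follows that $\mathcal E(W')-\mathcal E(W'')\le2\Delta/\mu$, and hence that $\mathcal E''(W')-\mathcal E''(W'')\le3\Delta$.

Let $R_1''$ be the linear error for the weights $w''$. The optimality of $\widehat W$ and (7) give

$$\widehat{\mathcal E}'(\widehat W)-\widehat{\mathcal E}'(W')\le\widehat{\mathcal E}''(W')-\widehat{\mathcal E}''(\widehat W)\le\widehat{\mathcal E}''(W')-\widehat{\mathcal E}''(W'')+R_1''.$$

By Lemma 2, the right side has expectation at most $3\Delta+2/\sqrt N$. Theorem 2 and (14), applied to $w'/\mu$, now give

$$\mathbb E\,\mathcal E'(\widehat W)-\mathcal E'(W')\lesssim\Delta+N^{-1/2}+C/N.$$

Finally, (15) gives $\mu(\mathcal E(\widehat W)-\mathcal E(W^*))\le\mathcal E'(\widehat W)-\mathcal E'(W')+2\Delta$.

**Lower bound.** A single client with $\lceil N\rceil$ samples has zero discrepancy. For it, Theorem 1 and (14) give order $N^{-1/2}+C/N$.

For the last term, let $\Delta>0$, $D=1$ and $x=1$, and use Lemma 1 with small $\beta$. Client 1 has uniform labels $y\in[m]$ with losses $\ell_y$, and

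$$n_1=\lfloor m/2\rfloor\asymp C,\qquad p_1=\min\big\{\Delta/4,\sqrt{n_1/(2N)}\big\}.$$

Client 2 has zero loss and $\lceil2N\rceil$ samples. Then $\sigma^2\le1/N$, and the weighted discrepancy is at most $4p_1\le\Delta$. By Lemma 1, the ERM is unique and has excess risk at least $p_1/128$ on every sample. $\square$

*Remark 2 (Comparison with the Earlier Bound).* The bound (1) adds discrepancy and complexity. For convex losses, heterogeneity costs only the minimum of $\Delta$ and $\sqrt{C/N}$. This cost is real: take $C\approx\sqrt N$ and $\Delta=N^{-1/4}$ in the two-client example. Then $\mathcal S(\boldsymbol p\|\bar{\boldsymbol n})\le3$, yet federated ERM has excess risk $\gtrsim n^{-1/4}$. Centralized ERM on $n$ samples from the same mixture has expected excess risk $\lesssim n^{-1/2}$.

## 4 Algorithm

When the features are fixed, two of the three regularizers in `FedAvgR` [1] are constant. Its objective becomes $\widehat{\mathcal E}(W)+\alpha\|W\|_*$. Feldman [7] defeated $\ell_1$ regularization by working where the penalty is linear. We use a flat face of the trace norm in a similar way.

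**Proposition 1.** *Let $\mathcal H$ be the trace-norm ball and $6\le C\le N^{1/3}$. There is an instance of Section 2 with $\sigma^2\le1/N$ such that, for every sample and every $\alpha\ge0$, every minimizer of $\widehat{\mathcal E}(W)+\alpha\|W\|_*$ has excess risk $\gtrsim\sqrt{C/N}$. The minimization may be over $\mathcal H$ or over all matrices.*

*Proof.* Put $r=C-2$, and index rows and columns by $\star,0,1,\dots,r$. Use Lemma 1 in dimension $r$ with small $\beta$.

One client has $n_1=\lfloor m/2\rfloor$ samples, weight $p_1=\sqrt{n_1/(2N)}$, feature $e_0$ and uniform labels $y\in[m]$. Its loss is $\frac14\ell_y(4u_1,\dots,4u_r)$.

For each of the $C$ indices $j$, add a client with $\lceil2N\rceil$ identical samples, weight $\kappa=(1-p_1)/C$, feature $e_j$ and loss $|u_j-d_j|$. Here $d_\star=d_0=1/4$, and $d_j=1/(4r)$ otherwise. Then $\sigma^2\le1/N$.

The matrices

$$W_S=\tfrac14e_\star e_\star^T+\tfrac14(e_0+z_S)(e_0+z_S)^T$$

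have diagonal $d$ and trace norm $3/4$. The matrix $W_{[m]}$ minimizes the risk of every client.

Suppose $\alpha\le\kappa$. Since $\|W\|_*\ge\sum_j|W_{jj}|$,

$$\kappa\sum_j|W_{jj}-d_j|+\alpha\|W\|_*\ge3\alpha/4,$$

with equality at every $W_S$. Let $S$ be the observed label set. Then $W_S$ also minimizes the empirical risk of the first client, so every minimizer of the objective must do the same. By Lemma 1, its excess risk is at least $p_1/512$.

Suppose $\alpha>\kappa$. Setting row and column $\star$ to zero lowers the trace norm by at least $|W_{\star\star}|$ and raises $\widehat{\mathcal E}$ by at most $\kappa|W_{\star\star}|$. Hence every minimizer has $W_{\star\star}=0$. Its excess risk is at least $\kappa/4\ge1/(8C)\ge\frac18\sqrt{C/N}$. $\square$

Our lower bounds concern these learning rules, and other algorithms can avoid them. For example, minimize $\widehat{\mathcal E}(W)+\sigma\|W\|_F^2$ on the trace-norm ball. Replacing sample $i$ moves the solution by at most $w_i/\sigma$ in Frobenius norm. The standard stability argument [6, 18] then gives expected excess risk at most $2\sigma$.

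## 5 Conclusion

For fixed bounded features, known weights, convex Lipschitz losses and $C\ge4$, the quantity $\Psi$ is the worst-case rate of federated ERM on every unitarily invariant ball. On the trace-norm ball with $C\le N$, the bound of [1] improves to $N^{-1/2}+C/N+\min\{\Delta,\sqrt{C/N}\}$, and no further in these parameters. Learned feature maps and unknown mixture weights lie outside our results.
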